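\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Hypergraph MIS on $n$ Hypernodes Needs $\tilde\Omega(n^{1/3})$ Rounds\\
in the Server-Client $\mathrm{KT}_0$ CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A maximal independent set (MIS) of a hypergraph with $n$ hypernodes can be found in $O(\log^2 n)$ rounds of the LOCAL model and in $O(\sqrt n)$ rounds of the CONGEST model, however large the number $m$ of hyperedges is. Kutten, Nanongkai, Pandurangan, and Robinson [DISC 2014], who proved these bounds, asked whether $\polylog n$ rounds suffice in CONGEST.

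We show that they do not in the server-client model, the main model of that work. If messages have $O(\log n)$ bits and servers do not initially know the identifiers of their clients ($\mathrm{KT}_0$), then every randomized algorithm needs $\Omega((n/\log n)^{1/3})$ rounds, even on networks of constant diameter. If, in addition, servers tell their links apart only through $O(\log n)$ bits of state per link, the bound becomes $\Omega(\sqrt{n/\log n})$, which is tight up to a factor $O(\sqrt{\log n})$. The hard hypergraphs have superpolynomially many hyperedges, so these results do not exclude $\polylog m$ rounds.

Both bounds follow from a theorem in communication complexity. If the hyperedges are partitioned among $n^{3/2}$ computationally unbounded players, each writing $\mathrm{poly}(n)$ bits per round on a blackboard, then finding any MIS takes $\Omega(\sqrt{n/\log n})$ rounds. Thus the algorithm of Karp, Upfal, and Wigderson is nearly optimal even in this model. For two players, in contrast, we give a protocol with $\polylog n$ rounds and $\tilde O(n)$ bits on all hypergraphs. Hence the usual two-party cut argument cannot prove our lower bound.
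\end{abstract}

\section{Introduction}\label{sec:intro}

A set of hypernodes of a hypergraph is \emph{independent} if it contains no hyperedge. A maximal independent set (MIS) is easy to find sequentially: scan the hypernodes and keep each one that does not complete a hyperedge. On graphs, the problem is also easy in parallel and in distributed networks, where $O(\log n)$ rounds of short messages suffice \cite{ABI86,Luby86}. On hypergraphs with $n$ hypernodes and arbitrarily many hyperedges, the benchmark is the $O(\sqrt n)$-round algorithm of Karp, Upfal, and Wigderson \cite{KUW88}.

Kutten, Nanongkai, Pandurangan, and Robinson \cite{KNPR14} began the distributed study of the problem. In their \emph{server-client} model, every hypernode is a server and every hyperedge is a client linked to the servers it contains. With unbounded messages (the LOCAL model) they obtained $O(\log^2 n)$ rounds. With $O(\log n)$-bit messages (the CONGEST model) they obtained $O(\sqrt n)$ rounds, and better bounds when the dimension or the degree is small. They closed by asking for a super-polylogarithmic CONGEST lower bound for hypergraphs of high dimension, and whether $\polylog n$ or $\polylog m$ rounds are possible. The two targets differ because the number $m$ of hyperedges may be exponential in $n$.

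To our knowledge, the only lower bounds available so far are those that also hold in the LOCAL model, such as the bounds for graphs \cite{KMW16,KS26}. No such bound can exceed $O(\log^2 n)$. Two features of the problem make it hard to exploit limited bandwidth. An algorithm may output any MIS, and every partial solution extends to one, so it is hard to force the output to reveal anything. Also, as we prove below, little information has to cross any fixed cut of the network.

\subsection{Main Results}

\paragraph{Hypergraph MIS in the CONGEST model.}
Consider the server-client model with messages of $B\ge\log n$ bits, in which a server does not initially know which client is behind which of its links (the $\mathrm{KT}_0$ assumption). We show that every randomized MIS algorithm needs
\[
\Omega\big((n/B)^{1/3}\big)
\]
rounds (cf.\ Theorem~\ref{thm:congest}). In this model, this gives the lower bound sought in \cite{KNPR14} as a function of $n$, and it rules out $\polylog n$ rounds even for messages of $n^{0.99}$ bits. The hard networks have constant diameter, so the LOCAL model solves them in $O(1)$ rounds. No hyperedge in them is repeated or contains another.

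For algorithms whose servers tell their links apart only through an $s$-bit register per link and the last message received, we prove the stronger bound $\Omega(\sqrt{n/(s+B)})$. The $O(\sqrt n)$-round algorithm of \cite{KNPR14} is of this kind with $s=0$. So for $s,B=O(\log n)$ it is optimal in this class up to a factor $O(\sqrt{\log n})$.

Our hard hypergraphs have superpolynomially many hyperedges. The bounds are polynomial in the number of hypernodes, not in the size $n+m$ of the network, and they do not exclude $\polylog m$ rounds. They also do not cover the vertex-centric model of \cite{KNPR14}, in which each hypernode starts with a full description of the hyperedges containing it.

\paragraph{A nearly tight bound for many players.}
Our main technical result does not involve a network. The hyperedges are partitioned among $n^{3/2}$ players of unlimited computational power. In each round, every player writes $C\ge n$ bits on a common blackboard. We show that finding an MIS takes $\Omega(\sqrt{n/\log C})$ rounds (cf.\ Theorem~\ref{thm:board}). The algorithm of \cite{KUW88} runs in this model in $O(\sqrt n)$ rounds with $C=n$. So the round complexity is $\tilde\Theta(\sqrt n)$ for every polynomial message length $C\ge n$. (The tilde hides $\polylog n$ factors.)

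\paragraph{A fast protocol for two players.}
If the hyperedges are split between only two such players, we find an MIS with high probability in $O(\log^3 n\log\log n)$ rounds and $\tilde O(n)$ bits in total, for any dimension and any number of hyperedges (cf.\ Theorem~\ref{thm:two}). As a consequence, simulating a fixed cut by two parties, as in \cite{DasSarma12}, cannot give a super-polylogarithmic lower bound in either network model.

\subsection{Technical Overview and Other Related Work}

\paragraph{From the network to a blackboard.}
After $T$ rounds, a link has one of $2^{O(TB)}$ possible histories. If links are numbered at random, a server learns only how many of its links have each history. Players who hold the clients can write these numbers on a blackboard. So a $T$-round algorithm gives a protocol with $\log C=O(TB)$, and $T=\Omega(\sqrt{n/(TB)})$ gives the exponent $1/3$.

\paragraph{Forcing a minimal hitting set to reveal a secret.}
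The complement of an MIS is a minimal hitting set. We hide symbols $\tau_1,\dots,\tau_L$, where $L=\Theta(\sqrt{n/\log C})$. Many players know the pair $(\tau_{j-1},\tau_j)$, but each has it mixed with private decoy pairs. We show that the symbols can then only be learned one per round.

A random code lets a set $X$ of hypernodes offer a list of candidates for each $\tau_j$. A player's hyperedges demand that $X$ offer one of its pairs. The code ensures that, for every $X$ and $j$, either the list for $\tau_j$ contains all symbols or the list for $\tau_{j-1}$ is short. A short list cannot match a decoy of every player. In both cases, a hitting set has to offer the true $\tau_j$. It therefore contains a small hitting set that encodes just the true symbols. So every minimal hitting set is small, and its list for $\tau_L$ is short and contains $\tau_L$.

In this form, different players hold copies of the same hyperedge. Adding tag hypernodes would make the copies distinct, but an algorithm could then simply hit the tags. We avoid this by arranging three copies of the construction in a directed cycle, each supplying the tags for the previous one. As the cycle is odd, every minimal hitting set has to solve at least one copy.

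\paragraph{Other related work.}
Parallel algorithms for hypergraph MIS were given in \cite{BL90,Kelsen92,BGHS17,Harris19}. Kuhn and Zheng \cite{KZ18} solved linear hypergraphs in polylogarithmically many CONGEST rounds and restated the general question. Balliu et al.\ \cite{BBKO23} studied the dependence on degree and dimension in the LOCAL model.

The closest earlier lower bound is that of Karp, Upfal, and Wigderson \cite{KUW88}: $\tilde\Omega(n^{1/3})$ rounds of polynomially many queries to an independence oracle are necessary. It does not apply here, since clients and players see their hyperedges and may report any function of them. Assadi, Kol, and Zhang \cite{AKZ22} proved an $\Omega(\log\log n)$ round bound for graph MIS on a blackboard with short messages. Assadi, Chen, and Khanna \cite{ACK19} proved a polynomial pass bound for streaming algorithms that must output the \emph{lexicographically first} MIS of a graph.

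Several ingredients adapt known ideas. Our communication problem is a form of pointer chasing \cite{NW93}. Hiding each pointer in a set intersection instance is an idea of \cite{ACK19}, and our instances resemble multi-party unique intersection \cite{AMS99}. Comparing a planted distribution with a null one, message by message, is in the spirit of \cite{Shamir14,CG19}. Nodes that see only the multiset of incoming messages were studied in \cite{Hella15}. Lemma~\ref{lem:swap} is a version of the argument that stability implies generalization \cite{BE02}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two, $[k]=\{1,\dots,k\}$, and $x_+=\max\{x,0\}$. A hypergraph $\cH$ has $n$ hypernodes and $m$ distinct nonempty hyperedges, so $m<2^n$. Its \emph{dimension} is the size of its largest hyperedge. A \emph{hitting set} is a set of hypernodes that meets every hyperedge. A set is an MIS exactly when its complement is an inclusion-minimal hitting set.

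\paragraph{The server-client model.}
The network has a server for each hypernode $u$, a client for each hyperedge $e$, and a link between them whenever $u\in e$. In each synchronous round, at most $B$ bits cross each link in each direction. Local computation is free. At the end, each server outputs whether it belongs to the MIS. The CONGEST model of \cite{KNPR14} has $B=O(\log n)$.

Servers have distinct identifiers from $[n]$ and clients from $[m]$.\footnote{In \cite{KNPR14} all identifiers come from a range polynomial in $n$. For clients this is impossible once $m$ is superpolynomial, so we allow them longer identifiers.} A server of degree $d$ addresses its links by port numbers $1,\dots,d$ and does not initially know which client is behind which port. This is the $\mathrm{KT}_0$ assumption \cite{AGPV90}. An algorithm must achieve its success probability for every assignment of identifiers and port numbers. We grant some further knowledge, which only strengthens a lower bound. Each client knows the server behind each of its links. All nodes know $n$, $m$, the dimension and the maximum degree, and they share random bits.

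\begin{definition}[Link memory]\label{def:memory}
An algorithm has \emph{link memory $s$} if its servers work as follows. A server has an unbounded internal state and an $s$-bit register for each link, initially zero. The \emph{type} of a link is its register together with the last message received over it. In each round the server sees only the number of its links of each type. For each type, it chooses how many of these links get each pair of an outgoing message and a new register value. The pairs are dealt to those links uniformly at random. Clients are unrestricted.
\end{definition}

In the $O(\sqrt n)$-round algorithm of \cite{KNPR14}, a server sends the same message on all links and only checks whether some client gave a certain reply. So that algorithm has link memory $0$.

\paragraph{The blackboard model.}
Several players have private inputs and access to private and public random bits. In each round, all players simultaneously write a string of $C$ bits on a board that everybody sees. The output is a function of the board and the public random bits. In the MIS problem, the set of hypernodes is public and the hyperedges are partitioned among the players.

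An iteration of the algorithm of \cite{KUW88} takes two rounds here. The hypernodes are put in a public random order, and each player writes the length of the longest prefix that its hyperedges allow to be added. The shortest of these prefixes is added, and each player writes which hypernodes it now excludes. By \cite{KUW88}, $O(\sqrt n)$ iterations suffice in expectation.

\section{Lower Bounds for the Hypergraph MIS Problem}\label{sec:lower}

We prove the following two theorems. In both, $n$ is a sufficiently large multiple of $3$ and $T\ge1$.

\begin{theorem}\label{thm:congest}
Let $\cA$ be a randomized $T$-round algorithm in the $\mathrm{KT}_0$ server-client model with messages of $B\ge\log n$ bits. Suppose that $\cA$ outputs an MIS with probability more than $9/n$ on every hypergraph with $n$ hypernodes. Then:
\begin{enumerate}
\item $T>\frac1{23}\,(n/B)^{1/3}$.
\item If $\cA$ has link memory $s$, then $T>\frac1{85}\sqrt{n/(s+B)}$.
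\end{enumerate}
This holds even if $\cA$ only has to work when the network has diameter at most $8$ and no hyperedge contains another.
\end{theorem}

\begin{theorem}\label{thm:board}
Let $C\ge n$ and $200\,(T+1)^2\log C\le n$. There is a distribution on hypergraphs with $n$ hypernodes, with the hyperedges partitioned among at most $n^{3/2}$ players, on which every $T$-round blackboard protocol with $C$-bit messages outputs an MIS with probability at most $9/n$. In every hypergraph of the distribution, no hyperedge contains another, and the server-client network has diameter at most $8$.
\end{theorem}

Section~\ref{sec:sim} derives Theorem~\ref{thm:congest} from Theorem~\ref{thm:board}. Sections~\ref{sec:chase}--\ref{sec:hard} prove Theorem~\ref{thm:board}.

\subsection{Simulating the Network on a Blackboard}\label{sec:sim}

\begin{lemma}[Simulation Lemma]\label{lem:sim}
Let $\cA$ be a $T$-round algorithm in the $\mathrm{KT}_0$ server-client model with $B$-bit messages. For any number of players, there is a blackboard protocol with $T+1$ rounds and $C=n^2\,2^{2T(B+1)}$ whose output is distributed as the output of $\cA$ under some assignment of identifiers and uniformly random port numbers at the servers. If $\cA$ has link memory $s$, then $C=n^2\,2^{s+B+1}$ suffices.
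\end{lemma}

\begin{proof}
In the first round, each player writes the number of its hyperedges, their largest size, and the number of them that contain each hypernode. This takes at most $n(n+2)\le C$ bits. It reveals $m$, the dimension and all server degrees. It also lets the players give their clients the identifiers $1,\dots,m$ in consecutive blocks. We take the random bits of all nodes from the public random bits and regard them as fixed. The execution now depends only on the port numbering $\omega$, which consists of a bijection $\omega_u$ from the ports of each server $u$ to its links.

Split each round into two steps. The first delivers the messages of the servers and the second those of the clients. A \emph{history} is the sequence of messages that have crossed a link so far. A \emph{configuration} consists of a history $a_u(i)$ for each port $i$ of each server $u$, and a history $h(\ell)$ for each link $\ell$. The $a_u(i)$ determine the states of the servers, and the $h(\ell)$ determine the states of the clients. Call $\omega$ \emph{consistent} with the configuration if $h(\omega_u(i))=a_u(i)$ for all $u$ and $i$.

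Suppose that some numbering leads to a given configuration. We claim that the numberings that lead to it are exactly the consistent ones. Consistency is clearly necessary. Conversely, let $\omega$ be consistent, and suppose that its execution agrees with the configuration up to some step. In the next step, each sender is in the state given by the configuration, so it sends the messages recorded at its own end of its links. By consistency, these are the messages recorded at the receiving ends. The claim follows by induction.

Thus, given the execution so far, a uniformly random numbering is uniform among the consistent ones. So the next configuration has the right distribution if we generate it from a \emph{fresh} uniformly random consistent numbering. Such a numbering consists of independent uniformly random bijections, one for each server $u$ and history $h$, between the ports and the links of $u$ that have history $h$.

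The protocol maintains the following invariant between rounds. All $a_u(i)$ are public. Each player knows the histories of the links of its own clients. The board shows the number $c_{p,u,h}$ of links with history $h$ between server $u$ and the clients of player $p$.

In a server step, everybody can compute the message sent through each port. For each $u$ and $h$, the public random bits split the ports with history $h$ uniformly into groups of sizes $c_{p,u,h}$. Each player matches its group to its links uniformly at random and appends the messages. In a client step, each player appends the messages of its clients and writes the new counts. For each $u$ and each history $h$ before this step, the board now shows the multiset of extensions of $h$. The public random bits deal these extensions uniformly to the ports with history $h$. Both steps have the distribution described above. At the end the states of the servers, and hence the output, are public.

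There are at most $2^{2T(B+1)}$ histories in any round, and each count has $n$ bits. This gives the first value of $C$. If $\cA$ has link memory $s$, we run the same protocol with types in place of histories. The internal states of the servers are determined by the counts on the board and the public random bits. The dealing of messages and register values is uniformly random by Definition~\ref{def:memory}. There are at most $2^{s+B+1}$ types. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:congest}, assuming Theorem~\ref{thm:board}]
Lemma~\ref{lem:sim} gives a protocol with $T+1$ rounds that succeeds with probability more than $9/n$ on every hypergraph on which $\cA$ works. By Theorem~\ref{thm:board},
\[
n<200\,(T+2)^2\log C\le 1800\,T^2\log C .
\]
In general, $\log C=2\log n+2T(B+1)\le 6TB$, so $n<10800\,T^3B$. With link memory $s$, we have $\log C\le4(s+B)$, so $n<7200\,T^2(s+B)$. Both claims follow. \qed
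\end{proof}

\subsection{Pointer Chasing with Decoys}\label{sec:chase}

For the rest of Section~\ref{sec:lower}, fix $n$, $T$ and $C$ as in Theorem~\ref{thm:board}, and put
\[
N=n/3,\qquad L=T+1,\qquad b=CN^7,\qquad \lambda=\lceil\log(CN^9)\rceil,\qquad q=2^\lambda .
\]
Since $C\ge3N$, we have $\lambda\le10\log C$. Hence
\begin{equation}\label{eq:param}
L\ge2,\qquad 6L^2\lambda\le N,\qquad q\ge bN^2\ge N^9 .
\end{equation}

Choose $\tau=(\tau_1,\dots,\tau_L)\in[q]^L$ uniformly at random. There is one player of \emph{level} $1$, whose input is $\tau_1$. For each $j=2,\dots,L$ there are $N$ players of level $j$. Each of them receives a sequence of $b$ pairs from $[q]^2$. A uniformly random position holds the \emph{true pair} $(\tau_{j-1},\tau_j)$. The other positions hold independent uniformly random pairs, the \emph{decoys}. All these choices are independent, and a player is not told the position of its true pair. The number of players is $K\le LN\le N^{3/2}$.

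Once $\tau_{j-1}$ is on the board, a player of level $j$ can usually identify $\tau_j$. The next lemma says that there is no faster way to reach $\tau_L$.

\begin{lemma}\label{lem:chase}
Consider a blackboard protocol with $T=L-1$ rounds and $C$-bit messages that outputs a set $G\subseteq[q]$ of size at most $3N$. Then $\Pr[\tau_L\in G]\le 2/N$.
\end{lemma}

\begin{proof}
By averaging, we may assume that the protocol is deterministic. Let $\sP$ be the joint distribution of $\tau$ and the transcript $\pi$. Let $\mu_p^\tau$ be the distribution of the input of player $p$ given $\tau$, and let $\nu$ be the uniform distribution on $([q]^2)^b$. For a transcript $\pi$, let $A_p^t$ be the set of inputs of $p$ with the following property: for each $t'\le t$, when shown the first $t'-1$ rounds of $\pi$, player $p$ writes the message that it has in round $t'$ of $\pi$. Given $\tau$ the inputs are independent, so
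\begin{equation}\label{eq:P}
\sP(\tau,\pi)=q^{-L}\prod_p\mu_p^\tau(A_p^T).
\end{equation}

\emph{A process that ignores $\tau_L$.} We define a second distribution $\sQ$. Choose $\tau$ uniformly and generate $\pi$ round by round. In round $t$, a player $p$ of level $j$ draws a fresh input and writes the message that the protocol prescribes for it. The input is drawn from $\nu$ conditioned on $A_p^{t-1}$ if $t<j$, and from $\mu_p^\tau$ conditioned on $A_p^{t-1}$ if $t\ge j$. If the condition has probability zero, which can happen only for $t\ge j$, the player writes zeros.

Round $t$ uses only $\tau_1,\dots,\tau_t$. So under $\sQ$ the first $t$ rounds are independent of $(\tau_{t+1},\dots,\tau_L)$. In particular, $\sQ(\tau_L\in G)\le 3N/q\le1/N$. It remains to show that the total variation distance $\|\sP-\sQ\|$ is at most $1/N$.

\emph{The likelihood ratio.} For a player $p$ of level $j\ge2$, define on the support of $\sQ$
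\[
\rho_p=\frac{\mu_p^\tau(A_p^{j-1})}{\nu(A_p^{j-1})},
\]
and let $\rho_p=1$ for the player of level $1$. If all $\rho_p$ are positive, then the probabilities under $\sQ$ of the successive messages of $p$ multiply to $\mu_p^\tau(A_p^T)/\rho_p$. If some $\rho_p$ is zero, then $\sP(\tau,\pi)=0$. In both cases \eqref{eq:P} gives $\sP=\sQ\prod_p\rho_p$ on the support of $\sQ$. Therefore
\begin{equation}\label{eq:tv}
\|\sP-\sQ\|=\Ex_{\sQ}\Big(1-\prod_p\rho_p\Big)_+\le\sum_p\Ex_{\sQ}(1-\rho_p)_+ .
\end{equation}

\emph{One player.} Fix $p$ of level $j\ge2$ and write $A=A_p^{j-1}$. This set is determined by the first $j-2$ rounds and by the message of $p$ in round $j-1$, which is generated from $\nu$. Hence, under $\sQ$, the pair $(\tau_{j-1},\tau_j)$ is uniform and independent of $A$.

Draw a sequence from $\nu$ conditioned on $A$, and let $\sigma$ be the distribution of its entry at a uniformly random position. By Bayes' rule, $\rho_p=q^2\sigma(\tau_{j-1},\tau_j)$. So
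\[
\Ex_{\sQ}\big[(1-\rho_p)_+\,\big|\,A\big]=\sum_{y\in[q]^2}\big(q^{-2}-\sigma(y)\big)_+ ,
\]
which is the distance of $\sigma$ from the uniform distribution. The conditioned sequence has entropy $b\log q^2-\log(1/\nu(A))$. By subadditivity and concavity of entropy, $\sigma$ has entropy at least $\log q^2-\frac1b\log(1/\nu(A))$. By Pinsker's inequality, its distance from uniform is at most $\sqrt{\log(1/\nu(A))/b}$.

Finally,
\[
\log\frac1{\nu(A)}=\sum_{t=1}^{j-1}\log\frac{\nu(A_p^{t-1})}{\nu(A_p^t)} .
\]
Given the first $t-1$ rounds, the expectation of the $t$-th term under $\sQ$ is the entropy of a $C$-bit message. So $\Ex_{\sQ}\log(1/\nu(A))\le TC$. Jensen's inequality and \eqref{eq:tv} now give
\[
\|\sP-\sQ\|\le K\sqrt{TC/b}\le N^{2}\sqrt{N/N^7}=1/N ,
\]
as required. \qed
\end{proof}

\subsection{Encoding Symbols by Sets of Hypernodes}\label{sec:code}

Let $r=\lceil2\log N\rceil$, and call a set $X\subseteq[N]$ \emph{heavy} if $|X|>N-2r$. We assign to each $X\subseteq[N]$ a list $\Lambda_j(X)\subseteq[q]$ of candidates for $\tau_j$. The lists do not depend on the inputs.

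\begin{lemma}[Encoding Lemma]\label{lem:code}
There are maps $\Lambda_1,\dots,\Lambda_L$ from subsets of $[N]$ to subsets of $[q]$, monotone under inclusion and with $\Lambda_j(\emptyset)=\emptyset$, such that the following hold for every $X\subseteq[N]$.
\begin{enumerate}
\item[(a)] If $a\in\Lambda_j(X)$, then $a\in\Lambda_j(X')$ for some $X'\subseteq X$ with $|X'|\le N/(2L)$.
\item[(b)] For $2\le j\le L$, we have $\Lambda_j(X)=[q]$ or $|\Lambda_{j-1}(X)|<N$.
\item[(c)] If $|X|\le N/2$, then $|\Lambda_L(X)|<N$.
\item[(d)] If $X$ is heavy, then $\Lambda_j(X)=[q]$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=3L\lambda$. By \eqref{eq:param}, $k\le N/(2L)\le N/4$. A \emph{codeword} is the set of values of $k$ independent uniform samples from $[N]$. For every $j\in[L]$ and $a\in[q]$, draw $(2q^2)^j$ codewords, all independently. Put $a$ in $\Lambda_j(X)$ if $X$ contains one of the codewords for $(j,a)$. Monotonicity, $\Lambda_j(\emptyset)=\emptyset$ and (a) are immediate.

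For $0\le j\le L$, let $x_j(X)=(2q^2)^j(|X|/N)^k$. For $j\ge1$, this is the expected number of codewords for a given $(j,a)$ that lie in $X$. We show that, with positive probability, for all $X$ and all $j\in[L]$,
\begin{align}
x_j(X)\le1/q\ &\Longrightarrow\ |\Lambda_j(X)|<N,\label{eq:short}\\
x_{j-1}(X)\ge1/q\ &\Longrightarrow\ \Lambda_j(X)=[q].\label{eq:full}
\end{align}
If $x_j(X)\le1/q$, then the number of codewords of level $j$ in $X$ is binomial with mean at most $1$. It reaches $N$ with probability at most $1/N!$. If $x_{j-1}(X)\ge1/q$, then $x_j(X)\ge2q$, so some symbol is missing from $\Lambda_j(X)$ with probability at most $qe^{-2q}$. For large $N$ we have $L\,2^N(1/N!+qe^{-2q})<1$. So we can fix codewords that satisfy \eqref{eq:short} and \eqref{eq:full}.

Property (b) follows by comparing $x_{j-1}(X)$ with $1/q$. If $|X|\le N/2$, then $x_L(X)\le2^{L(2\lambda+1)-3L\lambda}=2^{L-L\lambda}\le1/q$, because $L,\lambda\ge2$. This gives (c). If $X$ is heavy, then for all $j\in[L]$,
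\[
x_{j-1}(X)\ge(1-2r/N)^k\ge e^{-4rk/N}\ge e^{-r}\ge1/q ,
\]
which gives (d). \qed
\end{proof}

We now turn the inputs of Section~\ref{sec:chase} into conditions on sets. The player of level $1$ \emph{accepts} $X$ if $\tau_1\in\Lambda_1(X)$. A player of level $j\ge2$ \emph{accepts} $X$ if one of its $b$ pairs lies in $\Lambda_{j-1}(X)\times\Lambda_j(X)$. Each player can evaluate its condition from its own input, and it accepts every superset of a set that it accepts. Call $X$ \emph{correct} if $\tau_j\in\Lambda_j(X)$ for all $j$.

A correct set is accepted by all players. A single player may also accept other sets because of its decoys. We call the input \emph{sound} if every set accepted by \emph{all} players is correct.

\begin{lemma}\label{lem:sound}
The input is sound with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Fix $j\ge2$ and a set $X$ with $|\Lambda_{j-1}(X)|<N$. A given player of level $j$ has a decoy whose first coordinate is in $\Lambda_{j-1}(X)$ with probability at most $bN/q\le1/N$. So all $N$ players of level $j$ have such a decoy with probability at most $N^{-N}$. The probability that this happens for some such $j$ and $X$ is at most $L\,2^NN^{-N}\le1/N$. Assume that it does not happen.

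Let $X$ be accepted by all players. Then $\tau_1\in\Lambda_1(X)$. Let $j\ge2$. If $\Lambda_j(X)=[q]$, then $\tau_j\in\Lambda_j(X)$. Otherwise $|\Lambda_{j-1}(X)|<N$ by Lemma~\ref{lem:code}(b). Then some player of level $j$ cannot accept $X$ through a decoy. It accepts through its true pair, so again $\tau_j\in\Lambda_j(X)$. \qed
\end{proof}

\subsection{$\Omega(\sqrt{n/\log C})$ Rounds in the Blackboard Model}\label{sec:hard}

To keep the hyperedges of different players distinct, we give each player its own family of \emph{tags}.

\begin{lemma}\label{lem:tags}
The $r$-element subsets of $[N]$ can be partitioned into nonempty families $\cT_p$, one for each player $p$, so that every set that meets all members of some $\cT_p$ is heavy.
\end{lemma}

\begin{proof}
Assign each $r$-element set to a uniformly random player. A set of size $2r$ has $\binom{2r}{r}\ge N^4/(2r+1)$ subsets of size $r$, and $K\le N^2$. So it contains no member of a given $\cT_p$ with probability at most $\exp(-N^2/(2r+1))$. There are at most $N^{2r+2}$ choices of the set and the player. Hence, for large $N$, there is an assignment in which every set of size $2r$ contains a member of every $\cT_p$. If $X$ meets all members of $\cT_p$, then its complement has fewer than $2r$ elements. \qed
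\end{proof}

\paragraph{The hypergraph.}
Let $\cE_p$ be the family of inclusion-minimal sets $e\subseteq[N]$ such that $p$ does not accept $[N]\setminus e$. By monotonicity, $p$ accepts $X$ if and only if $X$ meets all members of $\cE_p$. Each player accepts $[N]$, by Lemma~\ref{lem:code}(d), and does not accept $\emptyset$. So $\cE_p$ is nonempty, and so are its members.

The hypergraph $\cH$ has hypernodes $\mathbb{Z}_3\times[N]$. We call the sets $\{i\}\times[N]$ its \emph{parts}. Player $p$ holds the hyperedges
\[
(\{i\}\times e)\cup(\{i+1\}\times t),\qquad i\in\mathbb{Z}_3,\quad e\in\cE_p,\quad t\in\cT_p ,
\]
which it can construct without communication.

Suppose that the hyperedge given by $(i,e,t)$ is contained in the one given by $(i',e',t')$. They meet the same two parts, so $i=i'$. All tags have size $r$, so $t=t'$, and both hyperedges belong to the same player. Then $e=e'$ by minimality. So the hyperedges are distinct, and none contains another.

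Any two hypernodes in the same part lie in a common tag, and hence in a common hyperedge. Any two parts are met by a common hyperedge. So any two servers are at distance at most $6$, and the server-client network has diameter at most $8$.

We write a set of hypernodes as a triple $(X_0,X_1,X_2)$ of subsets of $[N]$. It is a hitting set of $\cH$ if and only if the following condition holds for each $i\in\mathbb{Z}_3$:
\begin{equation}
\text{for every player $p$:\quad $p$ accepts $X_i$,\quad or\quad $X_{i+1}$ meets all members of $\cT_p$.}\tag{$*_i$}
\end{equation}

\begin{lemma}\label{lem:minimal}
If the input is sound and $(X_0,X_1,X_2)$ is a minimal hitting set of $\cH$, then some $X_i$ is correct and has size at most $N/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:code}(a), every correct set has a correct subset of size at most $N/2$. By Lemma~\ref{lem:code}(d), every heavy set is correct.

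Suppose that $X_i$ and $X_{i+1}$ are both heavy. Replace $X_{i+1}$ by a correct subset of size at most $N/2$, which is a proper subset. Conditions $(*_i)$ and $(*_{i+1})$ still hold, since all players accept $X_i$ and the new $X_{i+1}$. Condition $(*_{i+2})$ does not involve $X_{i+1}$. This contradicts minimality. Any two elements of $\mathbb{Z}_3$ are consecutive, so at most one of the three sets is heavy.

We can therefore choose $i$ such that neither $X_i$ nor $X_{i+1}$ is heavy. By Lemma~\ref{lem:tags} and $(*_i)$, all players accept $X_i$. So $X_i$ is correct, by soundness. By Lemma~\ref{lem:tags} and $(*_{i-1})$, all players also accept $X_{i-1}$. Hence all three conditions remain true if we replace $X_i$ by a correct subset of size at most $N/2$. By minimality, that subset is $X_i$ itself. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:board}]
Draw the inputs as in Section~\ref{sec:chase}, and let $\cH$ be the hypergraph above. Suppose that a $T$-round protocol with $C$-bit messages finds an MIS of $\cH$ with probability $\gamma$. Let $(X_0,X_1,X_2)$ be the complement of its output, and put
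\[
G=\bigcup_{i\,:\,|X_i|\le N/2}\Lambda_L(X_i).
\]
By Lemma~\ref{lem:code}(c), $|G|\le3N$. If the input is sound and the protocol succeeds, then $\tau_L\in G$ by Lemma~\ref{lem:minimal}. Lemmas~\ref{lem:chase} and~\ref{lem:sound} give $\gamma-1/N\le2/N$. So $\gamma\le3/N=9/n$. \qed
\end{proof}

\section{A Polylogarithmic-Round Protocol for Two Players}\label{sec:two}

The proof of Lemma~\ref{lem:sound} used many players. We now show that with two players no such lower bound holds.

\begin{theorem}\label{thm:two}
Let the hyperedges of a hypergraph with $n$ hypernodes be split between two computationally unbounded players with public random bits. With probability at least $1-1/n$, they can find an MIS in $O(\log^3n\log\log n)$ rounds, using $O(n\log^2n\log\log n)$ bits in total.
\end{theorem}

Call the players Alice and Bob. A set is \emph{independent for} a player if it contains none of that player's hyperedges. The players maintain a set $I$ that is independent for both, initially empty. A hypernode $v\notin I$ is \emph{blocked} if $I\cup\{v\}$ contains a hyperedge. A hypernode is \emph{decided} if it is in $I$ or blocked. Since $I$ only grows, a decided hypernode stays decided. When all hypernodes are decided, $I$ is an MIS.

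\paragraph{Algorithm.}
The protocol runs in phases. At the start of a phase, both players announce which of the remaining hypernodes their hyperedges block. So both know the set $U$ of undecided hypernodes. If $1\le|U|\le3$, they add one element of $U$ to $I$. If $|U|\ge4$, let $\ell=\lfloor\log|U|\rfloor-1$, $n_i=2^{\ell-i}$ and $I_0=I$. For $i=1,\dots,\ell$, they do the following.
\begin{enumerate}
\item They publicly sample a uniformly random set $S_i$ of $n_i$ elements of $U$ not yet sampled in this phase.
\item Bob sends a set $J_i$, chosen uniformly among all $J\subseteq S_i$ such that $I_{i-1}\cup J$ is independent for him.
\item Alice scans $J_i$ in order of identifiers. She keeps an element if, together with $I_{i-1}$ and the elements kept so far, it forms a set that is independent for her. She sends the set $J_i'$ of kept elements, and $I_i=I_{i-1}\cup J'_i$.
\end{enumerate}
The phase ends with $I=I_\ell$, which is independent for both players. A phase takes $O(\log n)$ rounds and $O(n)$ bits.

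Fix a phase with $|U|\ge4$. Let $\delta$ be the expected fraction of $U$ that is decided at its end, and let $\eta_i=\Ex|J_i\setminus J'_i|/n_i$. At least half of $U$ is never sampled. So after any step, a uniformly random unsampled element of $U$ is blocked with probability at most $2\delta$. We first show that Alice cannot drop many elements without blocking many unsampled ones.

\begin{lemma}\label{lem:swap}
For every $i$, we have $\eta_i\le4\delta$.
\end{lemma}

\begin{proof}
Let $Z(I,S)$ be the number of sets $J\subseteq S$ such that $I\cup J$ is independent for Bob. Condition on the first $i-1$ steps. Take a set $S$ of $n_i-1$ unsampled elements and two further unsampled elements $v\ne w$. Put $z=Z(I_{i-1},S)$. Among the $z$ sets counted here, let $\cJ$ consist of those $J$ for which Alice would drop $v$ when scanning $J\cup\{v\}$.

If $S_i=S\cup\{v\}$, then Bob has at least $z$ choices. So $v\in J_i\setminus J'_i$ with probability at most $|\cJ|/z$. If $S_i=S\cup\{w\}$, then Bob has at most $2z$ choices. So $J_i\in\cJ$ with probability at least $|\cJ|/(2z)$. In that event, Alice keeps the same elements of smaller identifier than $v$ as she would on $J_i\cup\{v\}$. Then $v$ is blocked after step $i$.

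Now average over uniformly random $S$, $v$, $w$ and over the first $i-1$ steps. The first probability averages to $\eta_i$. The second averages to at most the probability that a uniformly random unsampled element is blocked after step $i$, which is at most $2\delta$. \qed
\end{proof}

The next proof tracks Bob's entropy per element. It starts low unless the first step decides many hypernodes. It rises only a little per step if Alice drops few elements. If it is still low on a sample of size one, then Bob blocks many hypernodes.

\begin{lemma}\label{lem:progress}
We have $\delta=\Omega(1/(\log n\log\log n))$.
\end{lemma}

\begin{proof}
Assume $\delta\le1/16$, as otherwise we are done. Let $H$ denote entropy and $H_2$ the binary entropy function. By subadditivity and concavity, a random subset of a given $k$-element set with expected size $\alpha k$ has entropy at most $kH_2(\alpha)$. The same holds for conditional entropy if the conditioning determines the $k$-element set.

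For the analysis, let $R_{\ell+1}$ consist of one uniformly random element of $U$ that was never sampled, and put $R_i=S_i\cup R_{i+1}$. Then $|R_{i+1}|=n_i$ and $|R_i|=2n_i$ for $i\le\ell$. With $Z$ as in the previous proof, define
\[
\varphi_i=\frac{\Ex\log Z(I_{i-1},R_i)}{|R_i|}\qquad(1\le i\le\ell+1).
\]
Fix $i\le\ell$, and let $F$ consist of the first $i-1$ steps together with $S_i$ and $R_{i+1}$. Given the first $i-1$ steps, $S_i$ and $R_{i+1}$ have the same distribution. Also $Z(I_{i-1},R_i)\le Z(I_{i-1},S_i)\,Z(I_{i-1},R_{i+1})$, since subsets of independent sets are independent. Hence
\begin{equation}\label{eq:ent}
H(J_i\mid F)=\Ex\log Z(I_{i-1},S_i)\ge n_i\varphi_i .
\end{equation}
The set $J_i$ is determined by $J'_i$ and $J_i\setminus J'_i$. So $H(J'_i\mid F)\ge n_i(\varphi_i-H_2(\eta_i))$.

Given $F$ and $J'_i$, let $J^*$ be uniform among the sets counted by $Z(I_i,R_{i+1})$. Then $J'_i\cup J^*$ is one of the sets counted by $Z(I_{i-1},R_i)$. By the chain rule,
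\[
2n_i\varphi_i\ \ge\ H(J'_i,J^*\mid F)\ =\ H(J'_i\mid F)+n_i\varphi_{i+1}.
\]
Together with Lemma~\ref{lem:swap}, this gives $\varphi_{i+1}\le\varphi_i+H_2(\eta_i)\le\varphi_i+H_2(8\delta)$.

All elements of $J_1$ become decided, and $n_1\ge|U|/8$. So $\Ex|J_1|\le8\delta n_1$, and \eqref{eq:ent} gives $\varphi_1\le H_2(8\delta)$. At the other end, $\varphi_{\ell+1}$ is the probability that $I_\ell\cup R_{\ell+1}$ is independent for Bob, which is at least $1-2\delta\ge7/8$. Therefore $7/8\le(\ell+1)H_2(8\delta)$. The lemma follows from $\ell+1\le\log n$ and $H_2(x)\le x\log(e/x)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:progress}, each phase multiplies the expected number of undecided hypernodes by at most $1-\Omega(1/(\log n\log\log n))$. This is also true of phases with $|U|\le3$. After $O(\log^2n\log\log n)$ phases the expectation is at most $1/n$, and Markov's inequality completes the proof. \qed
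\end{proof}

\paragraph{Consequence for cut arguments.}
Suppose that a fixed set of $c$ links separates a server-client or vertex-centric network into two sides, simulated by Alice and Bob. Give each hyperedge to the side of its client or, in the vertex-centric model, of its first hypernode. A hypernode that is not an endpoint of a cut link lies only in hyperedges of its own side. Each player first decides these hypernodes greedily, without communication. The players then run the protocol on the at most $2c$ remaining hypernodes, at a cost of $O(c)$ bits per phase. So each side can determine its outputs with $O(c\log^2n\log\log n)$ bits of communication. Dividing the two-party communication complexity by the capacity of the cut thus never gives more than $\polylog n$ rounds.

\section{Concluding Remarks and Open Problems}\label{sec:conc}

As a function of the number of hypernodes, the complexity of hypergraph MIS in the $\mathrm{KT}_0$ server-client CONGEST model lies between $\Omega((n/\log n)^{1/3})$ and $O(\sqrt n)$. It is $\tilde\Theta(\sqrt n)$ for logarithmic link memory, and also on a blackboard with $n^{3/2}$ players and messages of polynomial length $C\ge n$. The remaining gap arises in Lemma~\ref{lem:sim}: after $T$ rounds, a server can distinguish $2^{\Theta(TB)}$ groups of clients. Can an algorithm use this to beat $\sqrt n$ by a polynomial factor on all hypergraphs?

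Our proof needs servers that start without the identifiers of their clients, and we do not know whether the bound holds otherwise. The vertex-centric model with exponentially many hyperedges also remains open. By Section~\ref{sec:two}, a polynomial lower bound there cannot come from a fixed two-party cut.

Finally, two players need only polylogarithmically many rounds, while $n^{3/2}$ players need $\tilde\Omega(\sqrt n)$. It would be interesting to find the smallest number of players for which polynomially many rounds are necessary.

\end{document}
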